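\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{{k,\ell}}
\newcommand{\lk}{{\ell,k}}
\newcommand{\fin}{\hfill$\Box$\medskip}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{The Robin cement on non-conforming grids needs a bound on the Robin parameter: the threshold at a cross point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite element cement of Japhet, Maday and Nataf is known to be well posed, with a convergent Schwarz solver, when the product of the Robin parameter $\alpha$ and the mesh size $h$ is small. We show that this restriction cannot be removed. In 2D we weaken it to $\alpha\delta\le c$, where $\delta\le Ch$ measures the mismatch of the grids, and we prove that the new condition is sharp up to the constant. The example consists of four uniformly meshed squares, the steps of one of them differing from the others by a small relative amount $\eps$. The discrete problem first becomes singular at $\alpha\sim\gamma/(|\eps|h)$, and the solver diverges on an interval of larger values. This holds for $P_1$ elements, and for every higher degree when the aspect ratio of the cells avoids a discrete set. In 3D we give uniformly regular $Q_1$ meshes on which the inf-sup constant is $O(h)$ throughout an interval of values of $\alpha h$.
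\end{abstract}

\section{Introduction}
This paper asks how large the Robin parameter may be in the non-conforming domain decomposition method of Japhet, Maday and Nataf \cite{JMN}, which was introduced in \cite{GJMN} and later named NICEM.

We start from the continuous problem: find $u$ such that
\begin{equation}\label{pde}
u-\Delta u=f\ \hbox{ in }\Omega,\qquad u=0\ \hbox{ on }\partial\Omega .
\end{equation}
The domain is split into non-overlapping subdomains $\Omega^k$ with interfaces $\Gamma^\kl$. The algorithm of Lions \cite{Lions} solves (\ref{pde}) in each subdomain with the conditions
\[
\Big(\frac{\partial}{\partial{\bf n}_k}+\alpha\Big)u_k^{n+1}=\Big(\frac{\partial}{\partial{\bf n}_k}+\alpha\Big)u_\ell^{n}\quad\hbox{on }\Gamma^\kl .
\]
For square integrable fluxes, an energy estimate shows that it converges for every $\alpha>0$. On matching grids, cross points need care. Gander and Kwok \cite{GK} showed, for an algebraic variant, that the parameter should scale differently there. Gander and Santugini \cite{GS} gave a discretization which again converges for every $\alpha>0$. General theories can be found in \cite{CP}, \cite{Pech}.

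On non-matching grids, the method of \cite{JMN} imposes the Robin condition on each side against the mortar multipliers \cite{BMP} of that side. Well posedness and convergence are proved in \cite[Theorem 2]{JMN} under the hypothesis
\begin{equation}\label{hyp}
\alpha h\le c,\qquad c\hbox{ small enough}.
\end{equation}
The same hypothesis is made in the later papers \cite{JMN1} and \cite[Theorem 2]{JMNq}. It serves only to absorb a remainder in the energy estimate, so it could be an artefact of the proof. The question matters, because the error estimates of \cite[Remark 1]{JMN} call for $\alpha$ of order $1/h$ when the solution is only in $H^2$. We know of no earlier example in which the method fails for some $\alpha>0$.

We prove three results, all on uniformly regular meshes.
\begin{enumerate}
\item In 2D, (\ref{hyp}) can be replaced by $\alpha\delta\le c$, where $\delta\le Ch$ measures the mismatch of the grids (Theorem \ref{th1}).
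\item Only the constant can be improved further (Theorem \ref{th2}). Take for instance four squares with uniform $P_1$ meshes, three with $N$ cells per side and one with $(1+\eps)N$, where $\eps\ne0$ is small. There is a constant $\gamma$ such that the discrete problem first becomes singular at $\alpha=(\gamma+o(1))N/|\eps|$ as $\eps\to0$, uniformly in $N$. On an interval of larger $\alpha$ the algorithm diverges, at a rate bounded below independently of $N$. There are such examples in every degree, with rectangular cells of suitable aspect ratio.
\item On a given mesh only finitely many $\alpha$ are singular. In 3D, avoiding them does not restore stability: for suitable $Q_1$ meshes the inf-sup constant is $O(h)$ for every $\alpha h$ in a fixed interval (Theorem \ref{th3}).
\end{enumerate}

The mechanism is as follows. Near the end point of an interface, the mortar multipliers miss one component of the trace. At a cross point this component may jump from one subdomain to the next. A mismatch of size $\eps$ turns that jump into a jump of the flux, proportional to $\alpha\eps$. The latter in turn produces a jump of the trace on the adjacent interface. Two non-matching interfaces thus form a feedback loop, and we compute its gain.

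\section{The discrete method and its interface operator}
\subsection{Discrete problem}
Let $\Omega$ be a polygon, split in a geometrically conforming way into convex polygons $\Omega^k$. A pair $(k,\ell)$ always refers to a common edge $\Gamma^\kl$. Each subdomain has its own mesh, with at least two cells along each interface. The meshes are uniformly regular: the diameter and the inradius of every element are comparable to $h\le1$. We use continuous $P_M$ elements on triangles, $M\ge1$, or $Q_1$ elements on rectangles, in which case $M=1$. Let $X^k$ be the space of finite element functions on $\Omega^k$ that vanish on $\partial\Omega$.

Let $Y^\kl$ be the space of continuous piecewise polynomials of degree $\le M$ on the grid that $\Omega^k$ induces on $\Gamma^\kl$. The multiplier space $W^\kl$ consists of those which have degree $\le M-1$ on the two end cells. We denote by $\pi_\kl$ the $L^2$ projection onto $W^\kl$, and by $Z^\kl$ the orthogonal complement of $W^\kl$ in $Y^\kl$, which has dimension two. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm on an interface, or on a product of interfaces, and $\|v\|_*^2=\sum_k\|v_k\|^2_{H^1(\Omega^k)}$. Set
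\[
a_k(u,v)=\int_{\Omega^k}(\nabla u\cdot\nabla v+\mu uv),\qquad \mu\ge1 .
\]
All the theorems concern $\mu=1$. Other values of $\mu$ are a tool for the 3D case. Constants $c$, $C$ do not depend on $h$, $\alpha$ or $\mu$.

The discrete problem of \cite{JMN} is: find $u_k\in X^k$ and $p_\kl\in W^\kl$ such that
\begin{align}
a_k(u_k,v)-\sum_\ell(p_\kl,v)&=\int_{\Omega^k}fv\qquad\forall v\in X^k,\label{vol}\\
p_\kl+\alpha\pi_\kl u_k&=\pi_\kl(-p_\lk+\alpha u_\ell).\label{cem}
\end{align}
In the Schwarz algorithm, the right-hand side of (\ref{cem}) is taken from the previous iterate.

We use the standard consequences of quasi-interpolation in $W^\kl$ and of the inverse inequality:
\begin{equation}\label{std}
\|v-\pi_\kl v\|\le Ch^s|v|_{H^s},\qquad \|\pi_\kl v\|_{H^1}\le Ch^{s-1}\|v\|_{H^s},\qquad s\in\{0,\tfrac12,1\}.
\end{equation}

\subsection{Interface formulation}\label{sec.int}
With any $(u,p)$ satisfying (\ref{vol}) we associate the numbers $E=\sum_ka_k(u_k,u_k)$ and $S=E+\|f\|^2_{L^2(\Omega)}$, and the interface functions
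\[
w_\kl=\pi_\kl u_k,\quad z_\kl=u_k-w_\kl,\quad g_\kl=\alpha w_\kl+p_\kl,\quad \zeta_\kl=\alpha w_\kl-p_\kl .
\]
Taking $v=u_k$ gives the energy identity of \cite{Lions}, \cite{JMN}:
\begin{equation}\label{en}
\|g\|^2-\|\zeta\|^2=4\alpha\Big(E-\int_\Omega fu\Big).
\end{equation}
We also have
\begin{equation}\label{zp}
\|z\|\le Ch^{1/2}E^{1/2},\qquad \|p\|\le Ch^{-1/2}(1+\mu h^2)^{1/2}S^{1/2}.
\end{equation}
The first bound follows from (\ref{std}) and the trace theorem. For the second, let $\omega$ be piecewise linear on $\Gamma^\kl$, equal to $0$ at the end points and to $1$ at the other vertices. Then $\omega p_\kl\in Y^\kl$ and $(p_\kl,\omega p_\kl)\ge c\|p_\kl\|^2$. It suffices to test (\ref{vol}) with the extension of $\omega p_\kl$ that vanishes at all other Lagrange nodes.

Let ${\cal W}=\prod W^\kl$ and ${\cal Z}=\prod Z^\kl$. The exchange operator $(P\varphi)_\lk=\pi_\lk\varphi_\kl$ has norm at most one, and (\ref{cem}) reads $g=P(\zeta+\alpha z)$.

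Now let $f=0$. Each $g\in{\cal W}$ comes from exactly one pair $(u,p)$, because substituting $p=g-\alpha w$ in (\ref{vol}) gives coercive problems. By (\ref{zp}), $E>0$ if $g\neq0$. Define
\[
T_0g=P\zeta,\qquad Rg=z,\qquad T=T_0+\alpha PR .
\]
The operator $T$ propagates the error of the algorithm. The discrete problem is uniquely solvable if and only if $1$ is not an eigenvalue of $T$; otherwise we call it singular. By (\ref{en}), $\|T_0\|<1$. Hence, for $\lambda\ge1$, the perturbation determinant (see \cite{Kato} for this classical device)
\begin{equation}\label{det}
D=\frac{\det(\lambda-T)}{\det(\lambda-T_0)}=\det(I-A),\qquad A=\alpha R(\lambda-T_0)^{-1}P:{\cal Z}\to{\cal Z},
\end{equation}
has the sign of $\det(\lambda-T)$. The size of the matrix $A$ does not depend on $h$.

\section{Stability analysis}
\subsection{Well posedness under a mismatch condition}
Let $\delta\ge0$ be the smallest number such that, for all $(k,\ell)$,
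\begin{equation}\label{delta}
|(m,\psi)|\le\delta\,\|m\|\,\|\psi'\|\qquad\forall m\in Z^\kl,\ \forall\psi\in W^\lk .
\end{equation}
It vanishes for matching grids. Since $(m,\psi)=(m,\psi-\pi_\kl\psi)$, we always have $\delta\le Ch$.

\begin{lem}\label{lemP}
Let $\mu h^2\le1$, let $(u,p)$ satisfy (\ref{vol}), and let $m\in{\cal Z}$. Then
\[
\|Pm\|\le C\delta h^{-1}\|m\|,\qquad |(P\zeta,Pm)|\le C\delta h^{-1/2}(\alpha+h^{-1})\|m\|S^{1/2}.
\]
\end{lem}

\begin{theo}\label{th1}
There is $c>0$, depending only on the decomposition, the element and the regularity constants of the meshes, with the following property. If $\alpha\delta\le c$, then (\ref{vol})-(\ref{cem}) has a unique solution, it satisfies $\|u\|_*\le2\|f\|_{L^2(\Omega)}$, and the Schwarz algorithm converges to it.
\end{theo}

\noindent{\bf Proof of Lemma \ref{lemP}.}
For the first bound, take $\psi=\pi_\lk m_\kl$ in (\ref{delta}) and use the inverse inequality. For the second, take $\psi=\pi_\lk\zeta_\kl$. By (\ref{std}) and (\ref{zp}),
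\[
\|\psi'\|\le C\alpha\|w_\kl\|_{H^1}+Ch^{-1}\|p_\kl\|\le C(\alpha h^{-1/2}+h^{-3/2})S^{1/2}.
\]
\fin

\noindent{\bf Proof of Theorem \ref{th1}.}
Let $(u,p)$ satisfy (\ref{vol}). We bound $\|P(\zeta+\alpha z)\|^2-\|\zeta\|^2$ in two ways. Since $\zeta\perp z$, it is at most $\alpha^2\|z\|^2\le C\alpha^2hS$, as in \cite{JMN}. Expanding the square and using Lemma \ref{lemP}, (\ref{zp}) and $\delta\le Ch$, it is also at most $C\alpha(\alpha\delta+\delta/h)S$. Now $\min(\alpha h,\delta/h)\le\sqrt{\alpha\delta}$. For $\alpha\delta$ small enough we therefore have
\[
\|P(\zeta+\alpha z)\|^2\le\|\zeta\|^2+\alpha S .
\]
With $f=0$, (\ref{en}) gives $\|Tg\|^2\le\|g\|^2-3\alpha E$, so $\|T\|<1$. This proves solvability and convergence. For the solution, (\ref{en}) gives $4(E-\int fu)\le E+\|f\|_{L^2}^2$, whence $E^{1/2}\le2\|f\|_{L^2}$.
\fin

\subsection{Loss of well posedness in 2D}\label{sec.2D}
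Let $\Omega=(-1,1)^2$, with centre $O$. Let $\Omega^1=(0,1)^2$, $\Omega^2$, $\Omega^3$, $\Omega^4$ be its four quarters, numbered counterclockwise. Fix a rational aspect ratio $\rho>0$ and a sign $\sigma=\pm1$. For $0<|\eps|\le1/2$, the mesh ${\cal T}(h,\eps)$ consists of equal rectangles of size
\[
\frac h{1+\eps}\times\frac{\rho h}{1+\sigma\eps}\ \hbox{ in }\Omega^1,\qquad h\times\rho h\ \hbox{ in }\Omega^2,\ \Omega^3,\ \Omega^4 .
\]
It is understood that the inverses of these four steps are integers, at least $2$. This forces $h\le|\eps|$, and for each rational $\eps$ it allows arbitrarily small $h$. For $P_M$ elements, every rectangle is cut along the diagonal issued from its vertex nearest to $O$. These meshes are uniformly regular, with constants depending only on $\rho$. The grids match on $\Gamma^{2,3}$ and $\Gamma^{3,4}$.

\begin{theo}\label{th2}
Consider $P_M$ elements, $M\ge1$, or $Q_1$ elements. There is a set ${\cal E}$ with no accumulation point in $(0,\infty)$, and empty if $M=1$, such that for each rational $\rho\notin{\cal E}$ one can find a sign $\sigma$ (equal to $1$ if $M=1$) and a number $\gamma>0$ with the following property. Given $0<\gamma_1<\gamma<\gamma_2<\gamma_3$, there is $\eps_0>0$ such that, on every mesh ${\cal T}(h,\eps)$ with $0<|\eps|\le\eps_0$:
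\begin{itemize}
\item[(i)] The discrete problem is uniquely solvable if $0<\alpha h|\eps|\le\gamma_1$.
\item[(ii)] It is singular for some $\alpha_*$ with $\gamma_1<\alpha_*h|\eps|<\gamma_2$. For a suitable exact solution in $C_c^\infty(\Omega)$, the norm $\|\cdot\|_*$ of the discrete solution tends to infinity as $\alpha\to\alpha_*$.
\item[(iii)] If $\gamma_2\le\alpha h|\eps|\le\gamma_3$, the problem is uniquely solvable, but $T$ has a real eigenvalue larger than $1+\eps_0|\eps|$. The algorithm then diverges geometrically for all initial guesses outside a proper affine subspace.
\end{itemize}
\end{theo}

The proof rests on three lemmas. The first describes $Z^\kl$ on a uniform grid and is proved in Appendix \ref{appA}. Let $q\in(0,2-\sqrt3\,]$ be the small root of $q+q^{-1}=2(M+1)$. Let $\Lambda(\xi)=L_M(1-2\xi)$, where $L_M$ is the Legendre polynomial, and write $[v]_i=v(i^+)-v(i^-)$.

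\begin{lem}\label{lemtheta}
For the unit grid on $(0,N)$, the space $Z$ is spanned by a function $\theta_N$ and its mirror image, where $\theta_N(0)=1$ and $\theta_N(N)=0$. There is a continuous piecewise polynomial $\theta$ of degree $\le M$ on the unit grid of $(0,\infty)$ such that
\[
|\theta(\xi)|+|\theta'(\xi)|\le Cq^\xi,\qquad \|\theta_N-\theta\|_{W^{1,\infty}(0,N)}\le Cq^N .
\]
For every piecewise polynomial $v$ of degree $\le M$ on that grid, continuous or not, with polynomial growth,
\begin{equation}\label{rep}
(1-q)\int_0^\infty\theta v=\int_0^1\Lambda v+\frac1{M+1}\sum_{i\ge1}(-1)^{Mi}q^i[v]_i .
\end{equation}
On ${\cal T}(h,\eps)$ we have $\delta\le C|\eps|h$. Moreover, if $m\in Z^\kl$ and $\tilde m\in Z^\lk$ have the same end values, then $\|m-\tilde m\|\le C|\eps|\,\|m\|$.
\end{lem}

By (\ref{rep}), $\theta$ is orthogonal to the continuous $v$ that have degree $\le M-1$ on $(0,1)$. In particular $\theta$ has mean zero, and has degree exactly $M$ on $(0,1)$. Thus every continuous $v$ can be written in a unique way as $v=\Psi+t\theta$, with $t\in\R$ and $\Psi$ of degree $\le M-1$ on $(0,1)$. We set
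\begin{equation}\label{b}
b(v)=\int_0^\infty\theta\,\big(\xi v'+\tfrac12v\big)\,d\xi=\int_0^\infty\theta\,\xi\Psi'\,d\xi .
\end{equation}
The two integrals agree because $\int\theta(\xi\theta'+\theta/2)=0$ and $\int\theta\Psi=0$. Note that $b(\theta)=b(1)=0$ and $|b(v)|\le C\|v'\|_{L^2(0,\infty)}$.

Let $Q=(0,\infty)^2$ carry the unit grid, with diagonals parallel to $\xi=\eta$ in the $P_M$ case. Let ${\cal X}$ be the space of finite element functions on $Q$ whose gradient is in $L^2(Q)$, and let
\[
a^\rho(U,V)=\int_Q\big(\rho\,\partial_\xi U\partial_\xi V+\rho^{-1}\partial_\eta U\partial_\eta V\big).
\]
Let $G_\rho$ minimize $a^\rho(G,G)$ among the $G\in{\cal X}$ with $G(\cdot,0)=\theta$. The strength with which one interface acts on the next is
\[
F(\rho)=\frac{b(G_\rho(0,\cdot))}{4\,a^\rho(G_\rho,G_\rho)} .
\]

\begin{lem}\label{lemlim}
Fix the element, $\rho$ and $\sigma$. Consider a sequence of meshes ${\cal T}(h,\eps)$ and of parameters $\alpha>0$, $\mu\ge1$, $\lambda\ge1$, such that
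\[
\eps\to0,\qquad \alpha h\eps\to\tau\in\R\setminus\{0\},\qquad \mu h^2\to0,\qquad(\lambda-1)/\eps\to0 .
\]
Then $D\to1-\sigma\rho F(\rho)F(1/\rho)\,\tau^2$.
\end{lem}

\begin{lem}\label{lemF}
If $M=1$, then $F(\rho)>0$ for all $\rho>0$. For $P_M$ elements of any degree, $F$ is real analytic on $(0,\infty)$ and positive for large $\rho$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lemlim}.}
We identify ${\cal Z}$ with $\R^{16}$ through the end values. Fix $m\in\R^{16}$, so that $\|m\|\le Ch^{1/2}$. Let $g=\alpha(\lambda-T_0)^{-1}Pm$, and let $u,p,w,z,\zeta,E$ be associated with $g$ for $f=0$. Then $Am=z$ and
\begin{equation}\label{aux}
\lambda g=P(\zeta+\alpha m).
\end{equation}
Observe that $\alpha h\to\infty$.

\medskip
{\em Step 1: a priori bounds.} Taking norms in (\ref{aux}) and using (\ref{en}), we get
\begin{equation}\label{id}
4\alpha E+(\lambda^2-1)\|g\|^2+\sum_\kl\|\zeta_\kl-\pi_\lk\zeta_\kl\|^2=2\alpha(P\zeta,Pm)+\alpha^2\|Pm\|^2 .
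\end{equation}
By Lemmas \ref{lemP} and \ref{lemtheta}, $\|Pm\|\le C|\eps|h^{1/2}$, and the right-hand side is at most $C\alpha(E^{1/2}+|\eps|)$. Hence $E\le C$, and each term on the left is at most $C\alpha$. With (\ref{zp}) and $(\lambda-1)\alpha=o(h^{-1})$, this yields
\begin{equation}\label{bd}
\|z\|\le Ch^{1/2},\qquad\|p\|\le Ch^{-1/2},\qquad(\lambda-1)\|g\|=o(h^{-1/2}).
\end{equation}
Equation (\ref{aux}) can be rewritten as
\[
\alpha(w_\lk-w_\kl)=-p_\kl-p_\lk-(\lambda-1)g_\lk-(\zeta_\kl-\pi_\lk\zeta_\kl)+\alpha\pi_\lk m_\kl .
\]
Therefore
\begin{equation}\label{ww}
\|w_\kl-w_\lk\|\le Ch^{1/2}\big((\alpha h)^{-1}+(\alpha h)^{-1/2}+|\eps|\big)=o(h^{1/2}).
\end{equation}
Next to each end point, $w_\kl-w_\lk$ is a polynomial on an interval of length $ch$. Its end values thus tend to zero. In the same way, the end values of $z$ are bounded by $CE^{1/2}$. So the matrices $A$ are bounded, and it suffices to prove the lemma along a subsequence on which $A\to A_\infty$.

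\medskip
{\em Step 2: rescaling at the cross point.} In $\Omega^k$, let $\xi$ and $\eta$ be $|x|$ and $|y|$ divided by the two steps of that subdomain. Each mesh then becomes part of the grid of $Q$. In these variables the functions $u_k-u_1(O)$ have gradients bounded in $L^2$. Their values at the origin are bounded, by Step 1. Along a subsequence they converge locally uniformly to functions $U_k\in{\cal X}$, and their gradients, extended by zero, converge weakly in $L^2(Q)$.

The rescaled $z_\kl$ converge locally to multiples of $\theta$. By (\ref{ww}), and since the ratio of the steps tends to one, the rescaled $w_\kl-u_1(O)$ and $w_\lk-u_1(O)$ have the same limit. Hence $U$ belongs to
\[
{\cal H}=\left\{V\in{\cal X}^4:\ \begin{array}{l}V_1-V_4,\ V_2-V_3\in\R\theta\ \hbox{ on }\eta=0,\\ V_1-V_2,\ V_4-V_3\in\R\theta\ \hbox{ on }\xi=0\end{array}\right\}.
\]
Set $d_1(m)=(m_{1,4}-m_{4,1})(O)$ and $d_2(m)=(m_{1,2}-m_{2,1})(O)$. Let $d_3(m)$ and $d_4(m)$ be the same differences at the end points lying on $\partial\Omega$. At those points $z=-w$. Step 1 therefore gives
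\begin{equation}\label{dA}
\begin{gathered}
d_1(A_\infty m)=(U_1-U_4)(0,0),\qquad d_2(A_\infty m)=(U_1-U_2)(0,0),\\
d_3(A_\infty m)=d_4(A_\infty m)=0 .
\end{gathered}
\end{equation}

{\em Step 3: the limit equation.} We claim that, for all $V\in{\cal H}$,
\begin{equation}\label{lim}
\sum_ka^\rho(U_k,V_k)=-\frac\tau2\,d_1(m)\,b(V_1(\cdot,0))-\frac{\sigma\rho\tau}2\,d_2(m)\,b(V_1(0,\cdot)).
\end{equation}
Decompose the two traces of $V_k$ as in (\ref{b}), and let $t_k$, $t_k'$ be the coefficients of $\theta$ on $\eta=0$ and on $\xi=0$. Two neighbours have the same $\Psi$ on their common half-axis. Let $\theta^{(1)}\in{\cal X}$ be equal to $\theta$ at the Lagrange nodes of $\{\eta=0,\ \xi>0\}$ and to zero at all other nodes. Define $\theta^{(2)}$ likewise on the other half-axis, and set
\[
V_k^0=V_k-t_k\theta^{(1)}-t_k'\theta^{(2)}.
\]
Outside the first cell, the traces of $V_k^0$ are the functions $\Psi$.

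Assume first that the $V_k^0$ have compact support. Replace $\theta$ by the appropriate $\theta_N$ in $\theta^{(1)}$ and $\theta^{(2)}$, and return to the variables $x,y$. For small $h$ this gives a test function $v_k\in X^k$. Its trace on $\Gamma^\kl$ is the sum of an element of $Z^\kl$ and of $\psi_k\in W^\kl$, where $\psi_k$ is $\Psi$ scaled by the step of $\Omega^k$. By (\ref{vol}),
\begin{equation}\label{test}
\sum_ka_k(u_k,v_k)=\sum_{k<\ell}\big((p_\kl,\psi_k)+(p_\lk,\psi_\ell)\big).
\end{equation}
The left-hand side tends to that of (\ref{lim}). Indeed, the rescaled gradients of $v_k$ converge strongly, and the terms of order zero are bounded by $CE^{1/2}\mu^{1/2}h$.

On one interface, put $s=p_\kl+p_\lk$ and $j=(w_\kl+m_\kl)-(w_\lk+m_\lk)$. Test the two components of (\ref{aux}) with $\psi_k$ and $\psi_\ell$. Using (\ref{bd}) and $(m_\kl,\psi_k)=(m_\lk,\psi_\ell)=0$, we obtain
\[
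(s+\alpha j,\psi_k)=o(1),\qquad(s-\alpha j,\psi_\ell)=o(1).
\]
Since $\|\psi_k-\psi_\ell\|\le C|\eps|h^{1/2}$, it follows that
\[
(p_\kl,\psi_k)+(p_\lk,\psi_\ell)=\tfrac12(s,\psi_k+\psi_\ell)+O(\eps)=\tfrac\alpha2(j,\psi_\ell-\psi_k)+o(1).
\]
On the two matching interfaces, $\psi_k=\psi_\ell$. On $\Gamma^{1,4}$, (\ref{ww}) shows that $j(h\xi)\to d_1(m)\theta(\xi)$ in $L^2$ of every bounded interval. Hence
\[
\frac\alpha2(j,\psi_4-\psi_1)=\frac{\alpha h\eps}2\int j(h\xi)\,\frac{\Psi(\xi)-\Psi((1+\eps)\xi)}\eps\,d\xi\ \longrightarrow\ -\frac\tau2\,d_1(m)\int_0^\infty\theta\,\xi\Psi' .
\]
On $\Gamma^{1,2}$, $h$ and $\eps$ are replaced by $\rho h$ and $\sigma\eps$. By (\ref{b}), the limit of (\ref{test}) is (\ref{lim}).

Now take any $V\in{\cal H}$. After reflection, the four functions $V^0_k$ form a single function $V^0$ on the plane, continuous away from the cells at the origin. Let $c_n$ be its mean over the annulus of radii $n/2$ and $3n$. Let $\chi_n$ be a radial cut-off, equal to $1$ up to radius $n$ and to $0$ beyond $2n$, with $|\nabla\chi_n|\le C/n$. Replace $V_k^0$ by the Lagrange interpolant of $\chi_n(V_k^0-c_n)$, and keep $t_k$, $t_k'$. This gives an element of ${\cal H}$ of the kind already treated. By Poincar\'e's inequality on the annulus, its gradient differs from $\nabla V$ in $L^2$ by at most $C\|\nabla V^0\|_{L^2(|(\xi,\eta)|>n/2)}$, which tends to zero. Both sides of (\ref{lim}) are continuous for this seminorm, so the claim follows.

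\medskip
{\em Step 4: solution of the limit equation.} Both traces of $U^\flat=U_1-U_2+U_3-U_4$ are multiples of $\theta$. The choice $V=(U^\flat,-U^\flat,U^\flat,-U^\flat)$ in (\ref{lim}) gives $a^\rho(U^\flat,U^\flat)=0$. So $U^\flat$ is constant, hence zero, and $U_2-U_3=U_1-U_4$.

Next take $V=(G_\rho,G_\rho,-G_\rho,-G_\rho)$. The function $G_\rho$ is $a^\rho$-orthogonal to the elements of ${\cal X}$ that vanish on $\eta=0$. The left-hand side of (\ref{lim}) is therefore
\[
2a^\rho(U_1-U_4,G_\rho)=2\,(U_1-U_4)(0,0)\,a^\rho(G_\rho,G_\rho).
\]
Exchanging $\xi$ and $\eta$ preserves the grid and changes $\rho$ into $1/\rho$ in $a^\rho$, so the same argument applies to $U_1-U_2$. With (\ref{dA}) we obtain
\begin{equation}\label{loop}
d_1(A_\infty m)=-\sigma\rho\tau F(\rho)\,d_2(m),\qquad d_2(A_\infty m)=-\tau F(1/\rho)\,d_1(m).
\end{equation}

{\em Step 5: the remaining directions.} Let $d=(d_1,\dots,d_4)$. We show that $d(m)=0$ implies $A_\infty m=0$. By (\ref{id}),
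\[
2E\le\sum_\kl(\zeta_\kl,\pi_\lk m_\kl)+o(1).
\]
By (\ref{bd}) and (\ref{ww}), $\|\zeta_\kl-\alpha w_\lk\|=o(\alpha h^{1/2})$, while $\|Pm\|\le C|\eps|h^{1/2}$. Up to $o(1)$, each interface thus contributes
\[
\alpha(w_\lk,m_\kl)+\alpha(w_\kl,m_\lk)=\alpha(w_\lk-w_\kl,\,m_\kl-m_\lk).
\]
On a matching interface the left-hand side is zero. On the two others, $m_\kl$ and $m_\lk$ have the same end values. By Lemma \ref{lemtheta} and (\ref{ww}), the right-hand side is then $o(\alpha h|\eps|)=o(1)$. Hence $E\to0$ and $A_\infty m=0$.

It follows that $\det(I-A_\infty)$ can be computed on $\R^{16}/\ker d\simeq\R^4$. There $A_\infty$ is given by (\ref{dA}) and (\ref{loop}), and the determinant is $1-\sigma\rho F(\rho)F(1/\rho)\tau^2$.
\fin

\noindent{\bf Proof of Lemma \ref{lemF} for $M=1$.}
The statement for general degree is proved in Appendix \ref{appB}. Here $q=2-\sqrt3$, and Appendix \ref{appA} gives $\theta(i)=\sqrt3\,(-q)^i/(1-q)$ for $i\ge1$. Summing the series, we find
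\[
\hat\theta(\kappa):=1+2\sum_{i\ge1}\theta(i)\cos i\kappa=\frac1{1-q}\,\frac{1-\cos\kappa}{2+\cos\kappa}>0,\qquad0<\kappa\le\pi .
\]
After even reflection in $\xi$, the nodal equations for $G_\rho$ are the five-point scheme for $P_1$ and the nine-point scheme for $Q_1$. They are satisfied by $r^j\cos i\kappa$ when
\[
(1-r)^2=2\rho^2(1-\cos\kappa)\,r\ \ (P_1),\qquad(1-r)^2=\rho^2\,\frac{1-\cos\kappa}{2+\cos\kappa}\,(1+4r+r^2)\ \ (Q_1).
\]
In both cases there is exactly one root $r=r(\kappa)$ in $(-q,1)$, and $1-r$ is comparable to $\kappa$. Therefore
\[
G_\rho(i,j)=\frac1\pi\int_0^\pi\hat\theta(\kappa)\,r(\kappa)^j\cos i\kappa\,d\kappa .
\]
Indeed, the right-hand side has trace $\theta$, satisfies the nodal equations, and has finite energy by Parseval's identity. These properties characterize the minimizer, because compactly supported functions are dense among the elements of ${\cal X}$ that vanish on $\eta=0$. For this, use the cut-off of Step 3 with $c_n=0$ and Friedrichs' inequality.

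Let $v_r$ be piecewise linear with $v_r(j)=r^j$. The function $\xi v_r'+v_r/2$ has slope $\frac32(r-1)$ on $(0,1)$ and jump $i(1-r)^2r^{i-1}$ at $i$. By (\ref{rep}),
\begin{equation}\label{br}
b(v_r)=\frac{1-r}{4(1-q)}\Big(1-\frac{2q(1-r)}{(1+qr)^2}\Big).
\end{equation}
This is positive for $-q<r<1$, since $2q(1+q)<0.7<(1-q^2)^2$. Thus $b(G_\rho(0,\cdot))=\frac1\pi\int_0^\pi\hat\theta\,b(v_r)\,d\kappa>0$.
\fin

\noindent{\bf Proof of Theorem \ref{th2}.}
Let ${\cal E}$ be the zero set of $F(\rho)F(1/\rho)$. It has the stated properties by Lemma \ref{lemF}. For $\rho\notin{\cal E}$, let $\sigma$ be the sign of this product and let
\[
\gamma=\big|\rho F(\rho)F(1/\rho)\big|^{-1/2}.
\]
The limit in Lemma \ref{lemlim} is then $1-\tau^2/\gamma^2$. By Theorem \ref{th1} and the bound $\delta\le C|\eps|h$, there is $\gamma_0\in(0,\gamma_1)$ such that the problem is uniquely solvable for $\alpha h|\eps|\le\gamma_0$. There is also $\eps_0\in(0,1/2]$ such that
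\begin{equation}\label{sign}
(\gamma-\alpha h|\eps|)\,\det(\lambda-T)>0
\end{equation}
whenever
\[
0<|\eps|\le\eps_0,\quad\alpha h|\eps|\in[\gamma_0,\gamma_1]\cup[\gamma_2,\gamma_3],\quad1\le\mu\le\eps_0h^{-2},\quad1\le\lambda\le1+\eps_0|\eps| .
\]
Otherwise, counterexamples with $\eps_0\to0$ would contain a subsequence contradicting Lemma \ref{lemlim}. The value $\mu=1$ is allowed, since $h\le|\eps|$.

With $\lambda=1$, (\ref{sign}) gives (i) and the solvability in (iii). It also gives $\alpha_*$, by continuity in $\alpha$. In case (iii), $\det(\lambda-T)$ is negative at $\lambda=1+\eps_0|\eps|$ and positive for large $\lambda$, so $T$ has an eigenvalue $\lambda$ in between. The pairing of the error in $g$ with a left eigenvector is multiplied by $\lambda$ at each step. This pairing is an affine function of the initial guess. It is not identically zero, because every $g$ comes from a pair $(u,p)$. This proves (iii).

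It remains to prove the blow-up in (ii). The determinant of the square system (\ref{vol})-(\ref{cem}) is a nonzero polynomial in $\alpha$, so $\alpha_*$ is an isolated singular value. At $\alpha_*$, let $(v,\psi)\ne0$ be a left null vector, where $v$ tests (\ref{vol}) and $\psi\in{\cal W}$ tests (\ref{cem}). Suppose that $v=0$. Then
\[
\sum_\kl\big(p_\kl+p_\lk+\alpha_*(u_k-u_\ell),\psi_\kl\big)=0\qquad\hbox{for all }(u,p).
\]
The choice $u=0$, $p=\psi$ gives $\psi_\kl=-\psi_\lk$. The choice $p=0$, with $u$ the extension of $\omega\psi_\kl$ used in Section \ref{sec.int}, then gives $\psi=0$. Hence $v\neq0$.

A nonzero piecewise polynomial cannot satisfy $v=\Delta v$. So there is $\phi\in C_c^\infty(\Omega)$ such that $f=\phi-\Delta\phi$ has $\int fv\ne0$, and for this $f$ there is no discrete solution at $\alpha_*$. If $\|u\|_*$ stayed bounded along a sequence $\alpha\to\alpha_*$, then so would $\|p\|$, by (\ref{zp}), and a limit point would be such a solution.
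\fin

\begin{rem}
Fixing $\eps$ and letting $h\to0$ gives a uniformly regular family on which the method fails with $\alpha h$ bounded. So (\ref{hyp}) cannot be dropped, and its constant cannot be arbitrary. Moreover $\alpha_*\delta\le C$ uniformly in $h$ and $\eps$, so Theorem \ref{th1} is sharp up to the constant however small $\delta/h$ is. Since the eigenvalue in (iii) is real and larger than one, under-relaxation does not restore convergence.
\end{rem}

\subsection{Loss of the inf-sup condition in 3D}
Consider (\ref{pde}) on $\Omega\times(0,1)$, with the four subdomains $\Omega^k\times(0,1)$ and $Q_1$ elements. The mesh is the product of ${\cal T}(h,\eps)$, with $\rho=\sigma=1$, and of a uniform grid of step $h/J$ in $x_3$, where $J$ is an integer. On each face, the multiplier space is the tensor product of the two one-dimensional multiplier spaces.

Let ${\cal V}_h$ be the set of discrete pairs $(u,p)$ satisfying (\ref{cem}). Let $\tilde a((u,p),v)$ be the sum over $k$ of the left-hand sides of (\ref{vol}), written in 3D with $\mu=1$. Set
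\[
\beta_h=\inf_{(u,p)\in{\cal V}_h,\ u\neq0}\ \sup_{v\ne0}\ \frac{\tilde a((u,p),v)}{\|u\|_*\|v\|_*}.
\]
The constant of \cite[Lemma 3]{JMN} also has a norm of $p$ in the denominator, so it is at most $\beta_h$. The argument given there bounds $\beta_h$ from below under (\ref{hyp}).

\begin{theo}\label{th3}
Let $\gamma$ be the constant of Theorem \ref{th2} for $Q_1$ elements and $\rho=1$, and let $\gamma<\gamma_2<\gamma_3$. For every sufficiently small rational $\eps\ne0$, there are $J$ and $C$, independent of $h$ and $\alpha$, such that for small $h$
\[
\beta_h\le Ch\qquad\hbox{for all $\alpha$ with }\ \gamma_2\le\alpha h|\eps|\le\gamma_3 .
\]
\end{theo}

\noindent{\bf Proof of Theorem \ref{th3}.}
We first find a value of $\mu$ for which the 2D problem is singular at the given $\alpha$. Let $|\eps|\le\eps_0$. By (\ref{sign}), $\det(1-T)<0$ for $\mu=\eps_0h^{-2}$. On the other hand, the discrete trace inequality gives $\|z\|^2\le Ch^{-1}\|u\|^2_{L^2(\Omega)}\le CE/(\mu h)$. Thus
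\[
\|Tg\|^2\le\|\zeta\|^2+\alpha^2\|z\|^2\le\|g\|^2-\alpha\big(4-C\alpha/(\mu h)\big)E ,
\]
and $\det(1-T)>0$ for $\mu\ge C_1\alpha/h$, with a suitable $C_1$. By continuity there is $\mu$, with
\[
\eps_0\le\mu h^2\le C_1\gamma_3/|\eps| ,
\]
for which the 2D problem with $f=0$ has a solution $(u,p)$ with $u\neq0$.

We now produce this $\mu$ by a modulated oscillation in $x_3$, as in the usual construction of Weyl sequences. Choose $J$ with $J^2\ge C_1\gamma_3/|\eps|$, and let $t=h/J$. For small $h$ we have $\eps_0/(2J^2)\le(\mu-1)t^2\le1$. Hence
\begin{equation}\label{disp}
(\mu-1)t^2=6\,\frac{1-\cos\kappa}{2+\cos\kappa}
\end{equation}
for some $\kappa\in[\kappa_0,\pi/2]$, where $\kappa_0>0$ does not depend on $h$ or $\alpha$. Fix $\chi\in C_c^\infty(0,1)$, $\chi\neq0$, and let $\phi$ be piecewise linear with $\phi(jt)=\chi(jt)\cos j\kappa$. For small $h$, $\phi$ vanishes on the end cells and $\|\phi'\|_{L^2}\ge c/h$.

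Let $e_j$ be the hat function at an interior node $jt$. By (\ref{disp}) and Taylor's formula,
\[
\int_0^1\big(\phi'e_j'-(\mu-1)\phi e_j\big)=\Big(2+\frac{(\mu-1)t^2}3\Big)\sin\kappa\ \chi'(jt)\sin j\kappa+O(t).
\]
Since $\kappa\in[\kappa_0,\pi/2]$, the partial sums of these numbers are bounded. Summing by parts, we get
\begin{equation}\label{res}
\Big|\int_0^1\big(\phi'e'-(\mu-1)\phi e\big)\Big|\le C\|e'\|_{L^2(0,1)}
\end{equation}
for every $e$ in the span of the $e_j$.

The pair $(u\otimes\phi,p\otimes\phi)$ belongs to ${\cal V}_h$, and $\|u\otimes\phi\|_*\ge ch^{-1}\|u\|_{L^2(\Omega)}$. Using the 2D equation (\ref{vol}) at each height $x_3$, and then (\ref{res}), we find
\begin{align*}
\tilde a((u\otimes\phi,p\otimes\phi),v)&=\sum_k\int_{\Omega^k}u_k\int_0^1\big(\phi'\partial_3v_k-(\mu-1)\phi v_k\big)\,dx_3\\
&\le C\|u\|_{L^2(\Omega)}\|v\|_* .
\end{align*}
Thus $\beta_h\le Ch$.
\fin

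\section{Value of the threshold and conclusions}
For $P_1$ elements on square cells, the Fourier representation of $G_1$ gives
\[
\gamma=\frac1{F(1)}=\frac{\int_0^\pi\hat\theta^2\,(r^{-1}-r)\,d\kappa}{\int_0^\pi\hat\theta\ b(v_r)\,d\kappa},\qquad r+r^{-1}=4-2\cos\kappa,
\]
with $b(v_r)$ as in (\ref{br}). The trapezoidal rule with four subintervals gives $\gamma\approx59$; this value is not used in the proofs. For example, with $N$ cells per side in three squares and $N+1$ in the fourth, the smallest singular parameter is asymptotic to $\gamma N^2$. The instability lies far above the optimized values $\alpha=O(h^{-1/2})$ used in the computations of \cite{JMN}. It limits the choice $\alpha=C/h$.

Some questions remain open. Our proof gives no explicit $\eps_0$. It locates the onset of divergence only up to a constant factor, and does not cover the limit $\alpha h|\eps|\to\infty$. For $M\ge2$ the aspect ratio can be taken arbitrarily close to $1$, but we have not shown that $1\notin{\cal E}$. We have no example without a cross point, and none on tetrahedra.

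\appendix
\section{The complement of the multiplier space}\label{appA}
We prove Lemma \ref{lemtheta}. Let $\nu=(-1)^M$. Given $c_0,\dots,c_N$, let $\vartheta$ be the piecewise polynomial of degree $\le M$, possibly discontinuous, such that
\[
\int_0^N\vartheta v=c_0\int_0^1\Lambda v+\frac1{M+1}\sum_{i=1}^{N-1}\nu^ic_i[v]_i-\nu^Nc_N\int_{N-1}^N\Lambda(N-\xi)\,v
\]
for all such piecewise polynomials $v$. It is orthogonal to the multiplier space. Among polynomials of degree $\le M$ on $(0,1)$, evaluation at $0$ is represented by $\sum_{n\le M}(2n+1)L_n(1-2\xi)$. This kernel equals $(M+1)^2$ at $0$ and $\nu(M+1)$ at $1$. It follows that $\vartheta(0)=c_0-c_1$, that $\vartheta(N)=\nu^N(c_{N-1}-c_N)$, and that for $0<i<N$
\[
\vartheta(i^-)=\nu^i\big(c_{i-1}-(M+1)c_i\big),\qquad\vartheta(i^+)=\nu^i\big((M+1)c_i-c_{i+1}\big).
\]
So $\vartheta$ is continuous exactly when $c_{i-1}+c_{i+1}=2(M+1)c_i$. We define $\theta_N$ on $(0,N)$, and $\theta$ on the half-line, by
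\[
c_i=\frac{q^i+q^{2N-1-i}}{(1-q)(1-q^{2N-2})}\qquad\hbox{and}\qquad c_i=\frac{q^i}{1-q}
\]
respectively. This gives the end values, the exponential bounds and (\ref{rep}).

Consider now the interface $(0,1)$ with grids of $N$ and $N'$ cells, where $N'/N\in[1/2,2]$ and $e=|N'/N-1|\ge1/N$. Let $\Theta_N(\xi)=\int_0^\xi\theta_N$, which vanishes at $0$ and at $N$. Then
\begin{equation}\label{close}
\|\theta_N(N\cdot)-\theta_{N'}(N'\cdot)\|+\|\Theta_N(N\cdot)-\Theta_{N'}(N'\cdot)\|\le CeN^{-1/2}.
\end{equation}
Indeed, replacing $\theta_N$ and $\theta_{N'}$ by $\theta$ costs at most $CNq^{N/2}\le CeN^{-1/2}$. After this replacement, both differences are bounded at $x$ by $CeNx\,q^{Nx/2}$.

Let $\psi$ be a multiplier of the second grid. Integration by parts gives $\int_0^1\Theta_{N'}(N'x)\psi'\,dx=0$, and so
\[
\Big|\int_0^1\theta_N(Nx)\psi\Big|=\frac1N\Big|\int_0^1\big(\Theta_N(Nx)-\Theta_{N'}(N'x)\big)\psi'\Big|\le CeN^{-3/2}\|\psi'\| .
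\]
This bound and (\ref{close}) also hold for the mirror images. Finally, every $m\in Z$ satisfies $|m(0)|+|m(1)|\le CN^{1/2}\|m\|$, and $e\le C|\eps|$ on ${\cal T}(h,\eps)$. The last two assertions of the lemma follow.
\fin

\section{Elements of arbitrary degree}\label{appB}
We prove the second part of Lemma \ref{lemF} by computing the limit of $G_\rho(0,\cdot)$ as $\rho\to\infty$. Let ${\cal X}_0$ be the subspace of ${\cal X}$ of functions vanishing on $\eta=0$. It is a Hilbert space for the $L^2$ norm of the gradient. We write ${\cal P}_n$ for the polynomials of degree $\le n$, with ${\cal P}_{-1}=\{0\}$.

For $i\ge0$, let $\Delta_i$ be the triangle with vertices $(i,0)$, $(i+1,0)$, $(i+1,1)$. On $\Delta_i$, let $\Phi$ be the element of ${\cal P}_{M-1}$ that equals $\theta'$ on $\eta=0$ and is orthogonal in $L^2(\Delta_i)$ to $\eta{\cal P}_{M-2}$. Set $\Phi=0$ on all other triangles. Then $|\Phi|\le Cq^\xi$, and we define
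\[
G_\infty(\xi,\eta)=-\int_\xi^\infty\Phi(\xi',\eta)\,d\xi' .
\]
This function is continuous, is a polynomial of degree $\le M$ on each triangle, vanishes for $\eta\ge1$, and decays exponentially in $\xi$. Thus $G_\infty\in{\cal X}$, and $G_\infty(\cdot,0)=\theta$.

For $V\in{\cal X}_0$, the restriction of $\partial_\xi V$ to $\Delta_i$ lies in $\eta{\cal P}_{M-2}$, so $\int_Q\partial_\xi G_\infty\,\partial_\xi V=0$. Consequently $H=G_\rho-G_\infty\in{\cal X}_0$ solves
\[
a^\rho(H,V)=-\rho^{-1}\int_Q\partial_\eta G_\infty\,\partial_\eta V\qquad\forall V\in{\cal X}_0 .
\]
This coercive problem depends analytically on $\rho$. Hence so do $H$ and $F$.

Taking $V=H$ gives $\|\partial_\eta H\|_{L^2(Q)}\le C$ and $\|\partial_\xi H\|_{L^2(Q)}\le C/\rho$. Since $H$ vanishes on $\eta=0$, its $L^2$ norm on the strip $0<\eta<n$ is at most $Cn$. Therefore
\[
\int_0^nH(0,\eta)^2\,d\eta=-2\int_0^n\!\!\int_0^\infty H\,\partial_\xi H\,d\xi\,d\eta\le Cn/\rho .
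\]
Integration by parts gives $b(v)=-\int_0^\infty(\xi\theta'+\theta/2)\,v$, and this weight decays exponentially. Thus $b(H(0,\cdot))=O(\rho^{-1/2})$.

It remains to compute $b(\varphi)$ for $\varphi=G_\infty(0,\cdot)$. On $(0,1)$, $\varphi$ is a polynomial of degree $\le M$, with $\varphi(0)=1$ and $\varphi(1)=0$. By the definition of $\Phi$, it is orthogonal to $\eta,\dots,\eta^{M-1}$. So $\varphi/(1-\eta)$ is the orthogonal polynomial of degree $M-1$ for the weight $\eta(1-\eta)$, that is,
\[
\varphi(\eta)=(1-\eta)\,\Lambda'(\eta)/\Lambda'(0),\qquad\Lambda'(0)=-M(M+1).
\]
Its leading coefficient is that of $\Lambda$ divided by $M+1$. As $\int_0^1\Lambda^2=1/(2M+1)$, we get
\[
\int_0^1\Lambda\,\big(\eta\varphi'+\tfrac12\varphi\big)=\frac1{2(M+1)},\qquad\big[\eta\varphi'+\tfrac12\varphi\big]_1=-\varphi'(1^-)=(-1)^{M-1}.
\]
There are no other jumps, so (\ref{rep}) gives
\[
\lim_{\rho\to\infty}b(G_\rho(0,\cdot))=b(\varphi)=\frac{1-2q}{2(M+1)(1-q)}>0 .
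\]
Hence $F(\rho)>0$ for large $\rho$.
\fin

\end{document}
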